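# Constant Regret in Online Allocation: A Second Trace Makes Tie-Breaking Irrelevant

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to use historical traces in online resource allocation is to estimate the arrival probabilities and solve the resulting dynamic program (DP). Banerjee, Gurvich and Vera showed that, with one trace, this gives constant regret if ties are broken by their re-solving algorithm. In their simulations, random tie-breaking gave linear regret. We ask how many traces are needed before tie-breaking stops mattering, and show that the answer is two. For packing, matching and assignment problems with generic rewards, *every* optimal policy of the DP fitted to $K\ge2$ traces has constant regret, even under time-varying and hidden Markov arrivals. This follows from a deterministic theorem: an optimal policy for a sufficiently noisy model tolerates demand errors proportional to the remaining horizon. For independent arrivals, the fitted DP is also within $O(1/\sqrt K)$ of the *total* reward of the best online policy, uniformly in the horizon and the stock. This rate is optimal.

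## 1. Introduction

A controller must allocate a finite stock of resources to $T$ requests that arrive one at a time. It does not know the arrival process, but it holds $K$ traces from earlier episodes. The textbook approach treats the empirical frequencies of each period as the truth and solves the Bellman equations.

Banerjee, Gurvich & Vera (2020), henceforth BGV, examined this approach for $K=1$. The fitted DP then has many ties, and its performance depends on how they are broken. Their remedy is to pass each tie to a second algorithm, RABBI, which re-solves an offline program. This raises a question: *how much data does the DP need before it can do without such help?*

One might expect the answer to grow with $T$. With a fixed number of traces, the estimates have errors of constant size in each period, and the usual perturbation bound adds these up to a loss of order $T$. With two traces, the online arrivals may even have probability zero under the fitted model.

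We prove that two traces are nevertheless enough. A model fitted to one trace regards the future as certain. A model fitted to two is uncertain wherever they disagree, so it gives positive probability to every demand vector near its mean. We show that the DP's decisions are so nearly flawless on average under this model that they must be nearly flawless for *each* of these vectors, including the one that occurs.

The second trace need not contain new information. A copy of the first, shifted by one period, works too.

### 1.1. Related Work

Constant regret with finitely many types and no nondegeneracy assumption was obtained by Arlotto & Gurvich (2019), Vera & Banerjee (2021) and Vera et al. (2021). BGV obtained it from one trace, and Li & Zhang (2026) do so with a first-order method. Single-sample guarantees for richer request distributions appear in Balseiro et al. (2023), Ghuge et al. (2025), Feng et al. (2026) and Xu et al. (2026). These results concern specially designed policies, some of which are known to tolerate forecast errors. They bound the regret of the DP only when its model is correct. The closest result for an incorrect model is Theorem 2.3 of BGV, which covers one tie-breaking rule and independent arrivals.

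Against the best online policy, Jin et al. (2024) show that the fitted DP has a horizon-free gap of order $1/\sqrt K$ when there is a single unit to allocate. They allow arbitrary bounded values, whereas we allow arbitrary stocks of several resources and require finitely many types, none of them rare. In inventory control, Xie et al. (2024) obtain horizon-free bounds on the average loss per period. Our bound is on the total loss.

Our proof uses a benchmark with partial hindsight. This is an information relaxation (Brown et al., 2010), close in form to the phase-aware benchmark of Arlotto et al. (2026). We charge losses to individual decisions as in the compensated coupling of Vera & Banerjee (2021). The use of conservative action quotas resembles Banerjee & Freund (2024).

## 2. Problem Setting and Summary of Results

Time is indexed by periods to go, $t=T,\dots,1$. There are $d$ resources with initial stock $S^T\in\mathbb N^d$, and $n\ge2$ request types. In period $t$ a request of type $\xi^t$ arrives. A type-$j$ request is served by a control $u$ from a menu $\mathcal U_j$ of size at most $U$. The control earns $r_{uj}\in[0,1]$ and consumes $A_{uj}\in\mathbb N^d$, which must be in stock. Every menu contains *reject*, which earns and consumes nothing.

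Let $Z^t\in\mathbb N^n$ count the arrivals of each type in the last $t$ periods. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_j$ for the $j$th unit vector. For $s,z\ge0$, define
$$
\mathcal P(s,z)=\Big\{x\ge0:\ Ax\le s,\ \sum_u x_{uj}=z_j\ \ \forall j\Big\},\qquad \varphi(s,z)=\max_{x\in\mathcal P(s,z)} r\cdot x, \tag{1}
$$
where $Ax=\sum_{u,j}A_{uj}x_{uj}$. The *loss* on a run is $\varphi(S^T,Z^T)$ minus the reward collected. The *regret* is the expected loss, taken over the online trace, the historical traces and any randomization.

The controller sees $K$ historical traces $(\widehat\xi^{t,k})_{t\in[T]}$. These and the online trace are independent draws from one process. DP denotes the dynamic program fitted to them (Section 3).

**Example 2.1 (Multi-Secretary).** There is one resource, and accepting a type-$j$ candidate uses one unit and earns $r_j$. With one trace, DP values the $s$th unit at the $s$th largest reward left in the trace, or at zero if fewer than $s$ periods remain. Over a wide range of stocks, it is therefore indifferent between accepting and rejecting an entire type.

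### 2.1. Overview of our Results

Requirements R1–R3 are stated in the next two subsections. Constants may depend on $A$, $r$ and the parameters of these requirements, but never on $T$, $S^T$, $K$ or the tie-breaking rule.

**Theorem 2.2.** *Under R1–R3, DP has regret at most a constant $C$ for every $K\ge2$ and every tie-breaking rule. The same holds when DP is fitted to a single trace and its one-period shift. For $K=1$, there is an instance satisfying R1–R3 on which uniformly random tie-breaking has regret at least $T/32-\sqrt T/4$ for all even $T$.*

The model need not even be unbiased.

**Theorem 2.3.** *Assume R1 and fix $\beta>0$. There are $\varepsilon_0,C>0$ with the following property. Let DP be solved for any probabilities $q^t_j\ge\beta$, and let the arrivals be independent with laws $p^t$ satisfying $\|p^t-q^t\|\le\varepsilon_0$ for all $t$. Then the regret is at most $C$ under every tie-breaking rule.*

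Finally, more traces remove even the constant gap to the best online policy. Let $\mathrm{OPT}$ be the expected reward of the best online policy that knows the arrival law.

**Theorem 2.4.** *Assume R1, and let the arrivals be independent with $\mathbb P[\xi^t=j]=p^t_j\ge\beta$. For every $K\ge2$ and every tie-breaking rule, the expected total reward of DP is at least $\mathrm{OPT}-C/\sqrt K$. No algorithm has a better worst-case rate in $K$.*

### 2.2. Application to Specific Problems

The setting includes online packing, online matching and generalized assignment. We need one assumption on the rewards.

**R1 (Generic Rewards).** For all $s,z\ge0$, program (1) has a unique optimizer $x^*(s,z)$.

The stock is unrestricted, and (1) may be degenerate. In Example 2.1, distinct positive rewards suffice.

For any $A$, R1 holds for all rewards outside finitely many hyperplanes. Indeed, after adding slack variables, each edge of $\mathcal P(s,z)$ is parallel to a support-minimal kernel vector of the constraint matrix. There are finitely many such vectors up to scaling. Each involves a control other than reject, because the reject and slack columns are linearly independent. R1 holds unless $r$ is orthogonal to one of them.

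If R1 fails, a small fixed perturbation of the rewards restores constant regret (Proposition 4.5). We leave open whether this perturbation is necessary.

### 2.3. Stochastic Generative Models for Arrivals

**R2 (No Rare Types).** A trace is generated by drawing a hidden, possibly correlated, sequence of probability vectors $p^T,\dots,p^1$ with all entries at least $\beta>0$. Given this sequence, the arrivals $\xi^t\sim p^t$ are independent.

**R3 (Concentration).** There are $\theta_1,\theta_2>0$ such that the counts $Z^t,\widehat Z^t$ of two independent traces satisfy $\mathbb P[\|Z^t-\widehat Z^t\|>\delta t]\le\theta_1e^{-\theta_2\delta^2t}$ for all $t$ and $\delta>0$.

For independent arrivals, R3 follows from Hoeffding's inequality. It is also implied by the all-time concentration condition of BGV, which they establish for hidden Markov-modulated arrivals under spectral-gap or mixing-time assumptions (their Propositions 4.5 and 4.7).

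## 3. The Data-Driven DP

A *model* is a sequence $q=(q^T,\dots,q^1)$ of probability vectors on $[n]$. Its value functions are $V^0=0$ and
$$
V^t(s,j)=\max_{u:\,A_{uj}\le s}\{r_{uj}+V^{t-1}(s-A_{uj})\},\qquad V^t(s)=\sum_jq^t_jV^t(s,j). \tag{2}
$$

> **Algorithm DP**
>
> 1. Set $q^t=\frac1K\sum_k e_{\widehat\xi^{t,k}}$ for all $t$, and solve (2).
> 2. For $t=T,\dots,1$, observe $\xi^t$, play any maximizer $u$ in $V^t(S^t,\xi^t)$, and set $S^{t-1}=S^t-A_{u\xi^t}$.

A tie-breaking rule may use the historical traces, the past and its own randomness. The *shifted model* of a single trace is $q^t=(e_{\widehat\xi^t}+e_{\widehat\xi^{t-1}})/2$, with $\widehat\xi^0:=\widehat\xi^1$.

DP treats the periods as independent even when they are not. Our results concern exact maximizers of (2), and they do not reduce the cost of computing them.

## 4. Analysis

Fix a model $q$ and a deterministic arrival sequence $\xi$. We use $\mathbb P_q,\mathbb E_q$ for simulated arrivals drawn independently from $q$. Let $N^t$ be their counts over the last $t$ periods, with mean $\mu^t=\sum_{m\le t}q^m$. Write $N^{\tau,t}=N^t-N^\tau$, and likewise $\mu^{\tau,t}$ and $Z^{\tau,t}$.

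For $\alpha\in(0,1/2]$ and $\varepsilon>0$, consider two conditions at time $t$:

- **Noise:** for all types $j\ne k$, at least $\alpha t$ periods $m\in(t/2,t]$ have $\min(q^m_j,q^m_k)\ge\alpha$.
- **Accuracy:** $\|Z^t-\mu^t\|\le\varepsilon t$.

Let $L\le T+1$ be the smallest positive integer such that both hold at every $t\in[L,T]$.

Our benchmark first serves a known batch $y\in\mathbb N^n$ and then faces the last $t$ periods of the model online. Its value is
$$
W^t(s,y)=\max\{r\cdot x+V^t(s-Ax):\ x\in\mathcal P(s,y)\text{ integral}\}.
$$
Let $R^t$ be the reward DP collects in periods $T,\dots,t+1$, so that $R^0$ is its total reward. Then
$$
\Delta^t=W^t(S^T,Z^{t,T})-R^t-V^t(S^t)\ \ge0
$$
is the gain, according to the model, from revising all past decisions when $t$ periods remain.

**Theorem 4.1.** *Assume R1 and fix $\alpha$. There are $\varepsilon,a,t_0,C>0$, depending only on $A,r,\alpha$, such that for every model, arrival sequence and choice of maximizers,*
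$$
\Delta^t\le e^{-at}\quad\text{for }\max(2L,t_0)\le t\le T,\qquad\text{and}\qquad \varphi(S^T,Z^T)-R^0\le CL .
$$

**Proposition 4.2.** *Assume R2 and R3, and let $q$ be fitted to $K\ge2$ traces or be the shifted model. For $\alpha=\beta^2/16$ and any $\varepsilon>0$, there are $C',c'>0$, independent of $K$ and $T$, with $\mathbb P[L>t]\le C'e^{-c't}$ for all $t$.*

Theorem 4.1 rests on two lemmas. The first says that, within the model, foresight that stops $\tau$ periods before the end has value exponentially small in $\tau$.

**Lemma 4.3.** *Assume R1 and fix $\alpha$. There are $c,\tau_1>0$ such that, if Noise holds at $\tau\ge\tau_1$ and $\tau\le t\le\min(5\tau,T)$, then for all integral $s,y\ge0$,*
$$
0\le\mathbb E_qW^\tau(s,y+N^{\tau,t})-W^t(s,y)\le e^{-c\tau}.
$$

The second says that every count vector near the mean has a much larger probability than this.

**Lemma 4.4.** *Fix $\alpha$ and $\gamma>0$. There are $\rho(\gamma),\sigma_1>0$ with the following property. Let $\sigma\ge\sigma_1$, let $2\sigma\le m\le\min(5\sigma,T)$, and let Noise hold at $2\sigma$. Then $\mathbb P_q[N^{\sigma,m}=z]\ge e^{-\gamma\sigma}$ for every $z\in\mathbb N^n$ with $\|z\|=m-\sigma$ and $\|z-\mu^{\sigma,m}\|\le\rho(\gamma)\sigma$.*

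Together they turn a bound on the mean of a nonnegative loss into a bound at every nearby demand vector. It is Lemma 4.4 that has no counterpart for one trace.

**Proposition 4.5.** *Let $r$ be arbitrary, and let $r'$ satisfy R1 and be sufficiently close to $r$, where the required distance depends only on $A$ and $r$. If DP is solved with $r'$, the upper bounds of Theorems 2.2 and 2.3 hold for the regret under $r$.*

## 5. Lower-Bound Examples

### 5.1. Multi-Secretary with a Single Trace

This example proves the linear growth that BGV observed numerically. Take i.i.d. equiprobable rewards $1$ and $1/2$, with $S^T=T/2$. Call it an *error* to reject a high candidate or to accept a low one.

In each of the first $T/2$ periods the stock is positive. By Example 2.1, DP values its last unit at $0$, $1/2$ or $1$. If the value is $1$, a high candidate is a tie and is rejected with probability $1/2$. Otherwise a low candidate is accepted with probability at least $1/2$. Hence the total number $M$ of errors has $\mathbb EM\ge T/8$.

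Suppose $H$ high candidates arrive, and DP accepts $h$ high and $l$ low ones. Then $h-l=H-M$, so
$$
\mathbb E\big[h+\tfrac l2\big]=\mathbb E\big[\tfrac34(h+l)+\tfrac14(H-M)\big]\le\tfrac T2-\tfrac T{32}.
$$
The expected offline value is at least $\mathbb E\min(H,T/2)\ge T/2-\sqrt T/4$. This proves the last claim of Theorem 2.2.

### 5.2. Multi-Secretary with Many Traces

We use a standard two-point argument. Take rewards $(1,\frac23,\frac13)$, one position and $T=2$. The first candidate is uniform. The second has law $(\frac13\pm\delta,\frac13,\frac13\mp\delta)$, where $\delta=1/(12\sqrt K)$, so all probabilities are at least $1/4$. If the first candidate has reward $2/3$, the correct decision depends on the sign, and the wrong one costs $2\delta/3$.

The two laws of the historical data have Kullback–Leibler divergence at most $16K\delta^2=1/9$. By Pinsker's inequality, their total variation distance is below $1/4$. Any algorithm therefore decides wrongly with probability at least $3/8$ under one of the signs. Its gap to OPT is then at least $\frac13\cdot\frac38\cdot\frac{2\delta}3=1/(144\sqrt K)$. This proves the last claim of Theorem 2.4.

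## 6. Proofs of Main Results

We first record three standard facts.

*Sensitivity.* Extra requests can be rejected and rewards are at most $1$, so $\varphi(s,\cdot)$ is nondecreasing and $1$-Lipschitz in $\|\cdot\|$. Hoffman (1952) proved that for each matrix $M$ there is a $\kappa$ such that, whenever $\{x:Mx\le b\}$ is nonempty, every $x$ is within $\ell_\infty$ distance $\kappa\|(Mx-b)^+\|$ of it. Apply this to the constraints of $\mathcal P(s,z)$ together with $r\cdot x\ge\varphi(s,z)$. By R1,
$$
\|x-x^*(s,z)\|_\infty\le\kappa\big(\|z-z'\|+(\varphi(s,z)-r\cdot x)^+\big)\qquad\text{for all }x\in\mathcal P(s,z'). \tag{3}
$$

*Fluid bound.* Let $A_{\max}$ be the largest entry of $A$, and let $C_0=dA_{\max}$. If $\min_j\mu^t_j\ge U$, then
$$
W^t(s,y)\ge\varphi(s,y+\mu^t)-C_0\sqrt t. \tag{4}
$$
For $y=0$, propose control $u$ for type $j$ with probability $x^*_{uj}(s,\mu^t)/\mu^t_j$, and reject when the proposal is infeasible. The total proposed use $D_i$ of resource $i$ has mean at most $s_i$ and variance at most $A_{\max}^2t$. At most $(D_i-s_i)^+$ proposals fail for lack of $i$. This is because the last of them, together with the granted proposals, asks for at least $s_i+1$ units, and each of the others asks for at least one. Taking expectations gives (4).

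For general $y$, let $X^*=x^*(s,y+\mu^t)$. Since $\mu^t_j\ge U$, there is an integral $x\in\mathcal P(s,y)$ with $x\le X^*$. Then $X^*-x\in\mathcal P(s-Ax,\mu^t)$, and the case $y=0$ applies at the stock $s-Ax$.

*Concentration of the optimal reward.* Since $V^{m-1}$ is nondecreasing and rejection is allowed, both $V^m(s,j)$ and $V^m(s)$ lie in $[V^{m-1}(s),V^{m-1}(s)+1]$. Under $\mathbb P_q$ and an optimal policy, the collected reward plus the value to go is thus a martingale with increments bounded by $1$. By Azuma's inequality, starting from stock $s$ with $t$ periods left,
$$
\mathbb P_q[\text{reward}<V^t(s)-\delta t]\le e^{-\delta^2t/2}. \tag{5}
$$

**Proof of Lemma 4.3.** For the lower bound, serve $y$ as in $W^t(s,y)$ and follow an optimal policy until $\tau$ periods remain. The allocation $x$ made so far is feasible for $W^\tau(s,y+N^{\tau,t})$, and $\mathbb E_q[r\cdot x+V^\tau(s-Ax)]=W^t(s,y)$.

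For the upper bound, consider a *leader* who sees $N^{\tau,t}$ in advance. It serves $y+N^{\tau,t}$ as in the definition of $W^\tau$ and then follows a fixed optimal policy. Its final allocation $X\in\mathcal P(s,y+N^t)$ satisfies $\mathbb E_q[r\cdot X]=\mathbb E_qW^\tau(s,y+N^{\tau,t})$. We construct an online *follower* who usually ends with exactly the same allocation.

*Step 1: predicting the leader.* Noise at $\tau$ gives $\mu_j^\tau\ge\alpha^2\tau$ for all $j$. Define $\delta$ by $(5\kappa U+1)\delta=\alpha^2/2$. Take $\tau_1$ large enough that $\alpha^2\tau/2\ge U$ and $C_0\sqrt\tau\le\delta\tau$. Let $G$ be the event that
$$
\|N^{\tau,t}-\mu^{\tau,t}\|\le\delta\tau,\qquad \|N^\tau-\mu^\tau\|\le\delta\tau,\qquad r\cdot X\ge W^\tau(s,y+N^{\tau,t})-\delta\tau .
$$
By Hoeffding's inequality and (5), $\mathbb P_q[G^c]\le(4n+1)e^{-\delta^2\tau/(2n^2)}$.

Put $X^*=x^*(s,y+\mu^t)$. On $G$, (4) and the Lipschitz property give $r\cdot X\ge r\cdot X^*-3\delta\tau$. Then (3) gives $\|X-X^*\|_\infty\le5\kappa\delta\tau$. Hence the deterministic quotas
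$$
\bar x_{uj}=\big\lfloor(X^*_{uj}-5\kappa\delta\tau)^+\big\rfloor
$$
satisfy $\bar x\le X$ on $G$. They also satisfy $A\bar x\le s$ and
$$
\sum_u\bar x_{uj}\ge y_j+\mu_j^t-U(5\kappa\delta\tau+1)\ge y_j+\mu_j^{\tau,t}+\delta\tau. \tag{6}
$$

*Step 2: the follower.* The follower serves $y$, and then the arrivals of periods $t,\dots,\tau+1$, using any controls that stay within the quotas. By (6), this is always possible for $y$, and on $G$ it is possible throughout.

When $\tau$ periods remain, the follower knows $N^{\tau,t}$ and can simulate the leader. On each later arrival, of type $j$ say, it first lets the leader act. The leader has now served one more type-$j$ request than the follower. So there is a control that the leader has used more often on type $j$, and the follower plays it. If a prescribed step is ever impossible, the follower rejects from then on.

On $G$, the follower's cumulative allocation never exceeds $X$. It is at most $\bar x$ in the first stage, and afterwards a coordinate is raised only when it is below the leader's. Every step is therefore feasible. At the end both have served the same requests, so the follower's allocation equals $X$.

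*Step 3: the remaining outcomes.* The follower's allocation $x$ of $y$ satisfies $x\le X^*$ and $\|X^*-x\|=t$, so it always earns at least $r\cdot X^*-t$. The leader earns at most $\varphi(s,y)+t\le r\cdot X^*+t$. The follower is online, so its expected reward is at most $W^t(s,y)$. The difference in the lemma is thus at most $2t\,\mathbb P_q[G^c]$. For $\tau_1$ large, this is at most $e^{-c\tau}$ with $c=\delta^2/(4n^2)$. ∎

**Proof of Lemma 4.4.** Choose $0<\rho\le\alpha^2$ with $\rho\log(4en/(\alpha\rho))\le\gamma/2$. Call a sequence of arrivals on $(\sigma,m]$ *typical* if

- its counts are within $\rho\sigma$ of $\mu^{\sigma,m}$, and
- for each ordered pair $j\ne k$, it shows type $j$ in at least $\alpha^2\sigma$ periods $i$ with $q^i_k\ge\alpha$.

By Noise at $2\sigma$, the expected number of such periods is at least $2\alpha^2\sigma$. By Hoeffding's inequality, typical sequences have total probability at least $1/2$ once $\sigma_1$ is large.

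The counts of a typical sequence are within $2\rho\sigma$ of $z$ and have the same total. They can therefore be turned into $z$ by at most $\rho\sigma$ changes, each replacing a surplus type $j$ by a deficient type $k$. Since $\rho\le\alpha^2$, each change can be made in a previously unchanged period $i$ with $q_k^i\ge\alpha$. The probability of the sequence is then multiplied by at least $\alpha^{\rho\sigma}$.

Fix one such modification for every typical sequence. Each resulting sequence has at most $\sum_{i\le\rho\sigma}\binom{4\sigma}{i}n^i\le(4en/\rho)^{\rho\sigma}$ preimages. Hence, for $\sigma_1$ large,
$$
\mathbb P_q[N^{\sigma,m}=z]\ge\frac12\Big(\frac{\alpha\rho}{4en}\Big)^{\rho\sigma}\ge e^{-\gamma\sigma}. \qquad ∎
$$

**Proof of Theorem 4.1.** Take $c$ from Lemma 4.3 and $\rho(\cdot)$ from Lemma 4.4. Set, in this order,
$$
\rho_1=\rho(c/2),\qquad a=\frac18\min\Big(\frac c2,\frac{\rho_1^2}{4n^2}\Big),\qquad \rho_2=\rho(a/2),\qquad \varepsilon=\min\Big(\frac{\rho_1}{18},\frac{\rho_2}3\Big).
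$$
Let $t_0$ be a sufficiently large integer, depending only on these constants and the thresholds in the lemmas.

We use downward induction, starting from $\Delta^T=0$. Let $\max(2L,t_0)\le\tau<T$, and put $t=\min(2\tau,T)$ and $\sigma=\lfloor\tau/2\rfloor$. Then $\sigma\ge L$, $2\sigma\le\tau\le3\sigma$ and $t\le5\sigma$. Accuracy gives
$$
\|Z^{\tau,m}-\mu^{\tau,m}\|\le3\varepsilon\tau\le\min(\rho_1\sigma/2,\ \rho_2\tau)\qquad\text{for }\tau\le m\le t. \tag{7}
$$
For such $m$, let $H^m=R^m+W^\tau(S^m,Z^{\tau,m})$. Since $H^\tau=R^\tau+V^\tau(S^\tau)$,
$$
\Delta^\tau=\sum_{m=\tau}^{t-1}(H^{m+1}-H^m)+\big[W^\tau(S^T,Z^{\tau,T})-H^t\big]. \tag{8}
$$

*Step 1: recent decisions.* Fix $\tau\le m<t$. Let $j=\xi^{m+1}$, and let $u$ be the control DP played in that period. Define
$$
g^\ell(z)=W^\ell(S^{m+1},z+e_j)-r_{uj}-W^\ell(S^m,z).
$$
Playing $u$ on the extra request is feasible in the first term, so $g^\ell(z)\ge0$. Also $g^\ell(z)\le\|z\|+1+\ell$, and $H^{m+1}-H^m=g^\tau(Z^{\tau,m})$. Since $u$ is a maximizer in (2), we have $g^m(0)=0$. This is the only property of DP's choices that we use.

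Applying Lemma 4.3 to both $W$ terms gives
$$
\big|g^\ell(z)-\mathbb E_q\,g^\sigma(z+N^{\sigma,\ell})\big|\le e^{-c\sigma}\qquad\text{for }\ell\in\{\tau,m\}\text{ and all }z. \tag{9}
$$
With $\ell=m$ and $z=0$, this says $\mathbb E_q\,g^\sigma(N^{\sigma,m})\le e^{-c\sigma}$. Since $g^\sigma\ge0$, Lemma 4.4 yields $g^\sigma(z)\le e^{-c\sigma/2}$ for *every* $z\in\mathbb N^n$ of total $m-\sigma$ within $\rho_1\sigma$ of $\mu^{\sigma,m}$.

By (7), $Z^{\tau,m}+N^{\sigma,\tau}$ is such a vector unless $\|N^{\sigma,\tau}-\mu^{\sigma,\tau}\|>\rho_1\sigma/2$. That event has probability at most $2ne^{-\rho_1^2\sigma/(4n^2)}$, and on it $g^\sigma\le m+1\le5\sigma$. Now (9) with $\ell=\tau$ gives
$$
g^\tau(Z^{\tau,m})\le e^{-c\sigma}+e^{-c\sigma/2}+10n\sigma e^{-\rho_1^2\sigma/(4n^2)}\le(2+10n\tau)e^{-8a\tau/3}.
$$
The sum in (8) has at most $\tau$ terms, so it is at most $e^{-2a\tau}$ for $t_0$ large.

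*Step 2: earlier decisions.* The bracket in (8) equals $f(Z^{\tau,t})$, where
$$
f(z)=W^\tau(S^T,Z^{t,T}+z)-R^t-W^\tau(S^t,z).
$$
The first term may repeat DP's decisions on $Z^{t,T}$, so $f\ge0$. If $t=T$, then $f=0$. Otherwise $t=2\tau$, and Lemma 4.3 and the induction hypothesis give
$$
\mathbb E_qf(N^{\tau,t})\le\Delta^{2\tau}+e^{-c\tau}\le2e^{-2a\tau}.
$$
By (7) and Lemma 4.4, applied with $\tau$ in place of $\sigma$, we have $\mathbb P_q[N^{\tau,t}=Z^{\tau,t}]\ge e^{-a\tau/2}$. Hence $f(Z^{\tau,t})\le2e^{-3a\tau/2}$.

The two steps give $\Delta^\tau\le3e^{-3a\tau/2}\le e^{-a\tau}$, which completes the induction.

*Step 3: the loss.* Now let $t=\max(2L,t_0)$. If $t>T$, the loss is at most $T<t$. Otherwise, rounding down the non-reject coordinates of an optimizer shows that $\varphi(s,y)\le W^t(s,y)+nU$ for integral $s,y$. Therefore
$$
\varphi(S^T,Z^T)\le W^t(S^T,Z^{t,T})+nU+t=R^t+V^t(S^t)+\Delta^t+nU+t\le R^0+2t+nU+1 .
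$$
In both cases the loss is at most $CL$. ∎

**Proof of Proposition 4.2.** By a union bound over later times, it suffices to show that each condition fails at time $t$ with exponentially small probability. We may assume $t\ge\max(4,2/\varepsilon)$.

*Noise.* Fix $j\ne k$, and condition on the hidden sequences of the historical traces. Split the $K\ge2$ traces into two groups, each of size at least $K/3$. In a given period, the fraction of the first group showing $j$ lies in $[0,1]$ and has mean at least $\beta$. It is therefore at least $\beta/2$ with probability at least $\beta/2$. The same holds, independently, for $k$ in the second group. So $\min(q_j^m,q_k^m)\ge\beta/6\ge\alpha$ with probability at least $\beta^2/4$, independently across periods.

In the shifted model, use only the even periods of $(t/2,t]$. There are at least $t/8$ of them, and they depend on disjoint pairs of arrivals. Each has $q^m_j=q^m_k=1/2$ with probability at least $\beta^2$.

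In both cases, the number of suitable periods is at least a sum of independent indicators with mean at least $\beta^2t/8=2\alpha t$. By Chernoff's bound, Noise fails with probability at most $n^2e^{-\beta^2t/64}$.

*Accuracy.* For $K$ traces, $\mu^t$ is the average of their counts. The function $h(v)=(\|v\|-\varepsilon t/2)^+$ is convex, and $\|Z^t-\widehat Z^t\|\le2t$. Markov's inequality, Jensen's inequality and R3 give
$$
\mathbb P[\|Z^t-\mu^t\|>\varepsilon t]\le\frac2{\varepsilon t}\,\mathbb E\,h(Z^t-\widehat Z^t)\le\frac{4\theta_1}\varepsilon e^{-\theta_2\varepsilon^2t/4}.
$$
In the shifted model, $\|\mu^t-\widehat Z^t\|\le1\le\varepsilon t/2$, so R3 applies directly. ∎

**Proof of Theorems 2.2 and 2.3.** By Theorem 4.1, the regret is at most $C\,\mathbb EL$. Proposition 4.2 bounds $\mathbb EL$, which together with Section 5.1 proves Theorem 2.2.

For Theorem 2.3, take $\alpha=\beta$, so that Noise holds at every time. Let $\varepsilon_0=\varepsilon/2$. By Hoeffding's inequality, Accuracy fails at $t$ with probability at most $2ne^{-\varepsilon^2t/(2n^2)}$. Hence $\mathbb EL$ is again bounded. ∎

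**Proof of Theorem 2.4.** We start with the usual optimism of sample-average optimization (Mak et al., 1999). The value of a fixed policy is multilinear in $q^1,\dots,q^T$, and these vectors are independent with means $p^1,\dots,p^T$. Applying this to a policy that is optimal for $p$ gives $\mathbb EV^T(S^T)\ge\mathrm{OPT}$.

Next, $V^T(S^T)-R^0=\sum_t[V^t(S^t)-V^t(S^t,\xi^t)]$ by telescoping. Since $\xi^t$ is independent of the model and the past,
$$
\mathrm{OPT}-\mathbb ER^0\le\sum_{t=1}^T\mathbb E\sum_j(q_j^t-p_j^t)V^t(S^t,j). \tag{10}
$$
Define
$$
B_j^t=W^{t-1}(S^T,Z^{t,T}+e_j),\qquad D_j^t=B_j^t-R^t-V^t(S^t,j),
$$
so that $\Delta^{t-1}=D^t_{\xi^t}$. Substitute $V^t(S^t,j)=B^t_j-R^t-D^t_j$ in (10).

The term $R^t$ contributes nothing, since $\sum_j(q^t_j-p^t_j)=0$. The term $B_j^t$ depends only on $q^1,\dots,q^{t-1}$ and on online arrivals. It is thus independent of $q^t$ and contributes nothing in expectation. (Jin et al. (2024) use the same independence for a single unit. Here $B^t_j$ serves to eliminate the state $S^t$, which does depend on $q^t$.) By Cauchy–Schwarz, the $t$th term of (10) is at most
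$$
\Big(\mathbb E\sum_j\frac{(q_j^t-p_j^t)^2}{p_j^t}\Big)^{1/2}\Big(\mathbb E\sum_jp_j^t(D_j^t)^2\Big)^{1/2}=\sqrt{\frac{n-1}K}\ \big(\mathbb E(\Delta^{t-1})^2\big)^{1/2}.
$$
For every $t$ we have $W^t(S^T,Z^{t,T})\le\varphi(S^T,Z^T)+t$ and $R^t\ge R^0-t$. Theorem 4.1 therefore gives
$$
\Delta^t\le e^{-at}+(CL+2t)\,\mathbb 1\{t<\max(2L,t_0)\}.
$$
By Proposition 4.2, $(\mathbb E(\Delta^t)^2)^{1/2}$ decays exponentially in $t$, uniformly in $K$, $T$ and $S^T$. Summing over $t$ proves the bound $C/\sqrt K$. Section 5.2 gives the matching lower bound. ∎

**Proof of Proposition 4.5.** In standard form, (1) has finitely many bases, and their reduced costs do not depend on $(s,z)$. Violating dual feasibility is an open condition on the rewards. So for $r'$ close to $r$, every basis that is dual feasible for $r'$ is dual feasible for $r$. The unique $r'$-optimizer of (1) is then $r$-optimal for all $(s,z)$.

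Apply (3) for $r'$, with $z=z'=Z^T$, to DP's final allocation. Its $\ell_\infty$ distance from this optimizer is at most $\kappa$ times its loss under $r'$. Its loss under $r$ is therefore at most $nU\kappa$ times its loss under $r'$. ∎
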